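# Trajectory Optimization under Path Constraints of Any Order: Uniform Error Guarantees at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves that optimal controls under path constraints can be approximated, and computed, to uniform error $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$. We allow nonlinear dynamics and any number of mixed constraints and of state constraints of any order, under the linear independence and strengthened Legendre–Clebsch conditions. No arc structure is assumed, and junction times may accumulate. For analytic data, polylogarithmically many polynomial pieces, or Gaussians on nested grids, suffice. For smooth data the error decays faster than every power of the number of pieces. For analytic control-affine problems with a cost quadratic in the control and a coercive second variation, we give a localization and mesh refinement algorithm that starts from a fixed coarse solution and reaches uniform error $\varepsilon$ in polylogarithmically many operations.

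## 1. Introduction

An optimal control typically has a kink wherever a path constraint becomes active or inactive, and these times are not known in advance. This limits the accuracy of direct methods. In the uniform norm, the Euler scheme converges with order one for mixed constraints [MBM98]. For first-order state constraints the order is $2/3$ [DH01], or one under further hypotheses [BF17]. Runge–Kutta schemes reach order two for control constraints [DHV00]. Spectral rates are known when the solution is smooth [HHR16].

Ganguly, D'Silva and Chatterjee [GDC24] make the uniform error of the control the design goal of their method QuITO v.2. It represents the control by Gaussians, locates change points with a wavelet transform, and refines the grid around them. Their guarantee concerns uniform grids and requires at least of order $1/\varepsilon$ nodes. The gain from refinement is shown numerically, as it is for related schemes such as [MHR20]. This leaves the question of how much adaptive refinement can provably gain.

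If there are finitely many arcs in a known order, one can make the junction times unknowns of the problem; see [TM26] for a recent treatment. Finiteness is also assumed in the second-order theory of [BH09]. It fails, however, already for a linear-quadratic problem with one third-order state constraint [Rob80], and accumulating contacts arise in applications [KZCA26]. To our knowledge, no bound better than a fixed power of $1/\varepsilon$ has been published for general path constraints without a structural assumption, even for the best possible mesh.

### Our contributions

**A.** (Uniform approximation without an arc structure.) For analytic data, every regular extremal control is within $\varepsilon$ of a piecewise polynomial with polylogarithmically many parameters. For $C^\infty$ data every algebraic rate holds (Theorem 4.1). In the analytic case, Gaussians on nested grids selected by wavelet thresholding do as well (Corollary 4.2).

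**B.** (Change point localization with a guarantee.) An adaptive routine projects a spline onto the nonnegative functions of $H^m$. Its cost is polynomial in the size of the spline and in the number of digits requested (Theorem 4.4).

**C.** (Mesh refinement at polylogarithmic cost.) Combining A and B, we compute the optimal control to uniform error $\varepsilon$ in polylogarithmically many operations, including the search for the mesh (Theorem 4.6).

Several tools are borrowed. The integrated multipliers come from [Mau79, BH09]. Chains of Lie derivatives closed by the Noetherian property are used to bound switchings in [Sus82, PS07]. Our energy estimates use hole filling [Wid71] and are related to the compact support results of [Ber84]. Alternating a contraction with coarsening is the strategy of [CDD02]. Result A is similar in spirit to the regularity theorem of DeVore and Lucier for conservation laws [DL90]. The main new steps are Lemmas 4.3 and 4.5.

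### Organization

The problem is stated in §2, and §3 collects two preparatory lemmas. Results A, B and C are proved in §4.1, §4.2 and §4.3. Their limits are discussed in §5.

### Notation

We write $\|\cdot\|_J$ for the norm of $L^2(J)$ and $\|\cdot\|_\infty$ for the uniform norm. For an interval $J$, $kJ$ is the concentric closed interval $k$ times as long. Endpoints are ignored when intervals are split. A *mesh* is a partition of $[0,1]$ into *cells*, obtained by repeated bisection. Constants never depend on $\varepsilon\in(0,1/2)$, and *polylogarithmic* means at most $C\log^a(1/\varepsilon)$ for some constants $C,a$.

## 2. Problem statement

After rescaling time, consider

$$
\begin{aligned}
&\inf_{u(\cdot)}\quad V(u):=c_F(x(1))+\int_0^1c(x,u)\,dt\\
&\text{subject to}\quad \dot x=f(x,u),\quad x(0)=\bar x,\quad r_F(x(1))\le0,\\
&\phantom{\text{subject to}}\quad h_j(x(t),u(t))\le0,\qquad j=1,\dots,\ell .
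\end{aligned}\tag{2.1}
$$

All data are at least $C^\infty$. Control bounds are included among the $h_j$, and explicit time dependence is handled by adding a state.

Put $h_j^{[0]}=h_j$, and $h_j^{[k+1]}=\partial_xh_j^{[k]}\cdot f$ as long as $h_j^{[k]}$ does not depend on $u$. The *order* $m_j$, assumed finite, is the first $k$ for which it does. The constraint is *mixed* if $m_j=0$ and *pure* otherwise.

For a feasible pair $(x^*,u^*)$, define the slacks $y_j=-h_j(x^*,u^*)$ and the contact sets $Z_j=\{y_j=0\}$. The pair is a (normal) *extremal* if there are a costate $p$ of bounded variation and finite measures $\mu_j\ge0$ carried by $Z_j$, with bounded densities (also written $\mu_j$) for mixed $j$, such that

$$
-dp=\partial_xH\,dt+\sum_{m_j\ge1}\partial_xh_j\,d\mu_j,\qquad \partial_uH=0,\qquad H:=c+p\cdot f+\sum_{m_j=0}\mu_jh_j,
$$

and the usual transversality condition holds at $t=1$. We fix an extremal that is *regular* in the following sense:

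- **(2.1-a)** $u^*$ is continuous.
- **(2.1-b)** For each $t$, the vectors $\partial_uh_j^{[m_j]}(x^*(t),u^*(t))$ with $t\in Z_j$ are linearly independent.
- **(2.1-c)** $\partial^2_{uu}H\succeq\alpha I$ almost everywhere, for some $\alpha>0$.

These are the basic hypotheses of [BH09], without finiteness of junctions or strict complementarity.

The *integrated multipliers* are $\Gamma_j=\mu_j$ for mixed $j$, and for pure $j$

$$\Gamma_j(t)=\int_{(t,1]}\frac{(s-t)^{m_j-1}}{(m_j-1)!}\,d\mu_j(s).$$

## 3. Mathematical background on extremals and cutoffs

The following normal form is essentially known [Mau79, BH09], as is the Lipschitz continuity in it [Hag79, Bon10]. We prove the version that we need.

**Lemma 3.1.** *Let $I\subset[0,1]$ be a sufficiently short closed interval with a given endpoint $t_0$, and let $\mathcal J$ be the set of $j$ for which $Z_j\cap I$ accumulates at $t_0$. The other constraints are inactive in the interior of $I$. There are Lipschitz functions $z$ and $\gamma=(\gamma_j)_{j\in\mathcal J}$ on $I$, and maps $U,X_0,W$ as regular as the data near $(z,\gamma)(t_0)$, such that in the interior of $I$*

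$$u^*=U(z,\gamma),\quad \dot z=X_0(z,\gamma),\quad y_j^{(m_j)}=W_j(z,\gamma),\quad(-1)^{m_j}\gamma_j^{(m_j)}=\mu_j .\tag{3.1}$$

*The map $W$ is the $\gamma$-gradient of a function that is strongly convex in $\gamma$, and it vanishes at $(z,\gamma)(t_0)$. For $k<m_j$, $\gamma_j^{(k)}(t)\to0$ as $t\to t_0$.*

*Proof.* For mixed $j\in\mathcal J$ put $\gamma_j=\mu_j$. For pure $j\in\mathcal J$ define $\eta_j^k$, tending to $0$ at $t_0$, by $d\eta_j^1=-d\mu_j$ and $\dot\eta_j^{k+1}=-\eta_j^k$, and put $\gamma_j=\eta_j^{m_j}$. Set

$$q=p-\sum_{j}\sum_{k=1}^{m_j}\eta_j^k\,\partial_xh_j^{[k-1]},\qquad \mathcal H=c+q\cdot f+\sum_j\gamma_jh_j^{[m_j]},\qquad z=(x^*,q).\tag{3.2}$$

The identity $\frac d{dt}\partial_xh_j^{[k-1]}=\partial_xh_j^{[k]}-\partial_xh_j^{[k-1]}\partial_xf$ gives $\dot q=-\partial_x\mathcal H$, so $z$ is Lipschitz. Since $H-\mathcal H$ does not depend on $u$, we have $\partial_u\mathcal H=0$ and $\partial_{uu}^2\mathcal H\succeq\alpha I$.

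By (2.1-b), the equation $\partial_u\mathcal H=0$ determines $\gamma$ as a continuous function of time. By the implicit function theorem it also gives $u^*=U(z,\gamma)$. Put $W_j=-h_j^{[m_j]}(x,U)$. This is the $\gamma$-gradient of $-\mathcal H(z,U(z,\gamma),\gamma)$, and $\partial_\gamma W=B(\partial^2_{uu}\mathcal H)^{-1}B^\top\succ0$, where $B$ has rows $\partial_uh_j^{[m_j]}$. Rolle's theorem gives $W=0$ at $t_0$.

It remains to show that $\gamma$ is Lipschitz. This is clear for the components with $m_j\ge2$. Suppose that $s,t$ are such that each $j$ with $m_j\le1$ has either $\gamma_j(s)=\gamma_j(t)$, or $W_j=0$ at both times. Strong monotonicity of $W$ then gives $|\gamma(s)-\gamma(t)|\le L|s-t|$ with a fixed $L$.

Let $J\subset I$ be an open interval on which, among the constraints of order at most one, only those in a set $A$ are ever active. We show by induction on $|A|$ that $\gamma$ is $L$-Lipschitz on $J$. The estimate above applies to any two points of $E=J\cap\bigcap_{j\in A}Z_j$. Off $E$ it holds locally by induction, and hence on the closure of each component of $J\setminus E$. Splitting $[s,t]$ at its first and last points in $E$ completes the proof. ∎

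Finitely many such intervals cover $[0,1]$, so $u^*$ is Lipschitz. In the interior of $I$, the functions $\Gamma_j-\gamma_j$ for $j\in\mathcal J$ and $\Gamma_j$ for $j\notin\mathcal J$ are polynomials of degree less than $m_j$.

**Lemma 3.2.** *Let $m\ge1$ and $a<b$.*

*(i) Let $a<a'<b'<b$ and $\Omega=(a,a')\cup(b',b)$. There is $\chi\in C_c^\infty(a,b)$, with $0\le\chi\le1$ and $\chi=1$ on $[a',b']$, such that $\|(\chi y)^{(m)}\|_\Omega\le C_m\|y^{(m)}\|_\Omega$ whenever $y\in H^m(a,b)$ has $m$ zeros in each component of $\Omega$.*

*(ii) Given a finite nonempty family of closed sets $Z_j$, there are sequences $a=a_0\le a_1\le\cdots$ and $b=b_0\ge b_1\ge\cdots$ in $[a,b]$ with two properties.*

- *Each of $(a_n,a_{n+1})$ and $(b_{n+1},b_n)$ splits into at most $m$ open intervals, each of which misses some $Z_j$.*
- *If $a_{n+1}<b_{n+1}$, then for all small $\varrho>0$ both $(a_n,a_{n+1}+\varrho)$ and $(b_{n+1}-\varrho,b_n)$ contain $m$ points of every $Z_j$.*

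*Proof.* (i) On a component of length $l$, take $|\chi^{(k)}|\le Cl^{-k}$. Each $y^{(k)}$ with $k<m$ has a zero there, so $\|y^{(k)}\|\le l^{m-k}\|y^{(m)}\|$. Apply Leibniz's rule.

(ii) Obtain $a_{n+1}$ from $a_n$ by $m$ applications of the map $t\mapsto t'=\max_j\inf\big((Z_j\cap(t,b))\cup\{b\}\big)$. The interval $(t,t')$ misses some $Z_j$. If $t<t'<b$, then $(t,t']$ meets every $Z_j$. If $t'=t<b$, then every $Z_j$ accumulates at $t$ from the right. Define $b_n$ symmetrically. ∎

## 4. Main results

### 4.1. Uniform approximation of regular extremals

**Theorem 4.1.** *Consider a regular extremal of (2.1).*

*(i) Suppose that the data are analytic. For every $\varepsilon$, $[0,1]$ splits into polylogarithmically many intervals on each of which $(u^*,\Gamma_1,\dots,\Gamma_\ell)$ is uniformly within $\varepsilon$ of a polynomial of degree at most $C\log(1/\varepsilon)$.*

*(ii) Suppose that the data are $C^\infty$. For every $s>0$ the same holds with at most $C_s\varepsilon^{-1/s}$ intervals and degree at most $C_s$.*

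**Corollary 4.2.** *In the analytic case, $u^*$ is uniformly within $\varepsilon$ of a linear combination of polylogarithmically many Gaussians $\exp\big(-(t-k\mathsf h_i)^2/(\mathcal D\mathsf h_i^2)\big)$, where $k\in\mathbb Z$, $\mathsf h_i=2^{-i}\mathsf h_0$ and $\mathcal D=O(\log(1/\varepsilon))$.*

**Remark.** With $N$ parameters, the error in (i) is at most $C\exp(-N^b)$ for some $b>0$. The proof does not enumerate the junctions. Where some constraint is inactive, we drop it and use induction. Where all constraints are touched repeatedly, an energy inequality forces the trajectory toward a smooth boundary arc. This inequality needs sign information about the multipliers of that arc, and a second induction supplies it.

*Proof of Theorem 4.1.* It suffices to work on one interval $I$ of Lemma 3.1. Its length $\delta\le1$ will be reduced finitely many times, independently of $\varepsilon$. Let $M$ be the set of mixed constraints in $\mathcal J$, and let $m=\max(1,\max_j m_j)$.

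**Step 1: reference arcs.** Let $P$ be a set of pure constraints in $\mathcal J$. An open interval $J\subset I$ is a *$P$-interval* if all other pure constraints are inactive on it. For those other constraints, $\gamma_j$ is a polynomial of degree less than $m_j$ on $J$. Append its derivatives of orders $0,\dots,m_j-1$ to $z$, and call the resulting vector $\zeta$.

Call $S\subset M$ *admissible* if it contains every $j\in M$ with $\gamma_j(t_0)>0$. For such $S$, the implicit function theorem gives $F=F^{P,S}(\zeta)$ near $\gamma(t_0)$ with

$$W_j(z,F)=0\ \ (j\in P\cup S),\qquad F_j=0\ \ (j\in M\setminus S),\qquad F_j=\gamma_j\ \ (j\notin P\cup M).$$

Put $\pi_j=F_j$ for $j\in P\cup S$, and $\pi_j=W_j(z,F)$ for $j\in M\setminus S$.

At each time, some admissible $S$ has $\pi_j\ge0$ for all $j\in M$. To see this, minimize the convex potential of $W(z,\cdot)$ near $\gamma(t_0)$, with the $M$-components nonnegative and the components outside $P\cup M$ fixed. The minimizer is close to $\gamma(t_0)$ because $W$ vanishes at $t_0$. Take for $S$ the set of its positive $M$-components.

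Let $\sigma=\gamma-F(\zeta)$ and $\Delta=W(z,\gamma)-W(z,F)$. On a $P$-interval,

$$\dot\zeta=X(\zeta)+O(|\sigma|),\qquad|\Delta|\le C|\sigma|,\qquad|\sigma|^2\le C\,\sigma\cdot\Delta,\tag{4.1}$$

where the vector field $X=X^{P,S}$ is obtained by replacing $\gamma$ with $F(\zeta)$. For $j\in P$ we have $\Delta_j=y_j^{(m_j)}$. Call an interval *resolved* if it is a $P$-interval on which $\sigma$ has $L^2$ norm at most $\varepsilon$, for some $P$ and $S$.

**Step 2: a finite family of functions.** For $j\in P\cup M$, let $\varphi_{j,k}(t)=(X^k\pi_j)(\zeta(t))$ be the iterated Lie derivatives, and put $\beta_j=(-1)^{m_j}\varphi_{j,m_j}$. For $j\in P$ and $k<m_j$ put $\psi_{j,k}=\gamma_j^{(k)}-\varphi_{j,k}$, taking right-continuous versions, so that $\psi_{j,0}=\sigma_j$. All these functions are bounded. On a $P$-interval,

$$
\begin{gathered}
\dot\varphi_{j,k}=\varphi_{j,k+1}+O(|\sigma|),\qquad\dot\psi_{j,k}=\psi_{j,k+1}+O(|\sigma|)\quad(k<m_j-1),\\
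(-1)^{m_j}d\psi_{j,m_j-1}=d\mu_j-\beta_j\,dt+O(|\sigma|)\,dt .
\end{gathered}\tag{4.2}
$$

The ring of analytic germs is Noetherian. In the analytic case there is therefore $K>m$ such that, after reducing $\delta$,

$$|\varphi_{j,K}|\le C\sum_{m_j\le k<K}|\varphi_{j,k}|\qquad\text{for all }j,P,S.\tag{4.3}$$

In the $C^\infty$ case fix any $K>m$.

Let $\mathcal F_P$ be the finite family of all $\varphi_{j,k}$ with $m_j\le k<K$ and all $\psi_{j,k}$, over all admissible $S$. Fix a small $\vartheta\in(0,1)$, to be chosen below. A function $w$ is *frozen* on $J$ if

$$\operatorname{osc}_Jw\le\vartheta\inf_J|w|.$$

A frozen function has constant sign or vanishes identically, and it is frozen on every subinterval. If $w$ is not frozen, then

$$\sup_J|w|\le(1+\vartheta^{-1})\operatorname{osc}_Jw.\tag{4.4}$$

The *rank* of a $P$-interval is the number of members of $\mathcal F_P$ that are not frozen on it. A subinterval is *simpler* if it has smaller rank, or if it is a $P'$-interval for some $P'\subsetneq P$.

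**Step 3: descent.**

**Lemma 4.3.** *Let $J_0$ be a $P$-interval; in the $C^\infty$ case assume $|J_0|^{K-m}\le\varepsilon$. Choose $S$ so that $\pi_j\ge0$ for all $j\in M$ at one point of $J_0$. Suppose that $J\subset J_0$ has the same rank as $J_0$ and that $e:=\|\sigma\|_J>\varepsilon$. Then $J$ splits into at most $C\log(1/\varepsilon)$ simpler intervals and at most one further interval $J'$, which satisfies $\|\sigma\|_{J'}\le e/2$.*

*Proof.* Note that $\int_J|\sigma|\le e$. In the estimates below, constants written $\Lambda\ge1$ may depend on $\vartheta$, and those written $C$ do not. Neither kind depends on $\delta$.

*Fixing signs.* We repeatedly set aside simpler pieces of $J$ and keep one remaining interval. If nothing remains, we are done. Call $w\in\mathcal F_P$ *settled* if it is frozen on $J$, or if $|w|\le\Lambda e$ on the remaining interval.

Suppose that $w$ is not frozen on $J$ and is within $\Lambda e$ of a monotone function $\tilde w$ on the remaining interval. Cut that interval where $\tilde w$ crosses the levels

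$$\pm8\Lambda\vartheta^{-1}e\,(1+\vartheta/4)^n,\qquad n\ge0.$$

Since $w$ is bounded and $e>\varepsilon$, there are $O(\log(1/\varepsilon))$ pieces. Between consecutive levels of one sign, with moduli $A$ and $A(1+\vartheta/4)$, we have $\operatorname{osc}w\le A\vartheta/2$ and $|w|\ge A/2$. Thus $w$ is frozen on these pieces, and they are simpler. We keep the central piece, on which $w$ is settled with a larger $\Lambda$.

If $\dot w=w_1+O(|\sigma|)$ and $w_1$ is settled, then $w$ is within $\Lambda e$ of a monotone function. So $w$ can be settled as well.

Now fix $j\in P\cup M$. If some $\varphi_{j,k}$ with $m_j\le k<K$ is frozen on $J$, settle $\varphi_{j,k-1},\dots,\varphi_{j,m_j}$ in turn. If none is frozen, then (4.2) and (4.4) give

$$\sup_J|\varphi_{j,k}|\le\Lambda\big(|J|\sup_J|\varphi_{j,k+1}|+e\big),\qquad m_j\le k<K.$$

This implies $|\beta_j|\le\Lambda e$. In the analytic case use (4.3) and take $\delta$ small. In the $C^\infty$ case use $|J|^{K-m_j}\le\varepsilon<e$.

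Hence either $\beta_j\ge-\Lambda e$ on the remaining interval, or $\beta_j$ is frozen and negative on $J$. The second case cannot occur for $j\in M$. Indeed, equality of ranks would make $\beta_j=\pi_j$ frozen on $J_0$, where it is nonnegative at one point. If the second case occurs for $j\in P$, then (4.2) and $\mu_j\ge0$ show that $\psi_{j,m_j-1}$ is within $Ce$ of a monotone function. We then settle $\psi_{j,m_j-1},\dots,\psi_{j,0}=\sigma_j$.

After all $j$ have been treated, an interval $J_1$ remains on which each $j\in P\cup M$ satisfies one of the following:

- (a) $\beta_j\ge-\Lambda e$;
- (b) $j\in P$, and $|\sigma_j-\kappa_j|\le\vartheta|\sigma_j|+\Lambda e$ for some constant $\kappa_j$.

*The energy inequality.* Take $(a,b)\subset J_1$ and $\Omega$ as in Lemma 3.2(i), with $m$ points of every $Z_j$, $j\in P$, in each component of $\Omega$. For $j\in P$ put $v_j=\chi y_j\ge0$. Then

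$$\|v_j^{(m_j)}\|_\Omega\le C\|\sigma\|_\Omega,\qquad\|v_j^{(m_j)}\|_J\le Ce,\qquad\|v_j^{(k)}\|_\infty\le C\delta^{1/2}e\quad(k<m_j).$$

Complementarity gives $\int\gamma_jv_j^{(m_j)}=\int v_j\,d\mu_j=0$. In case (a), $m_j$ integrations by parts using (4.2) yield

$$\int\sigma_jv_j^{(m_j)}=-\int\varphi_{j,0}\,v_j^{(m_j)}\le-\int\beta_jv_j+C\sum_{k<m_j}\int|\sigma||v_j^{(k)}|\le\Lambda\delta^{1/2}e^2 .$$

In case (b), since $\int v_j^{(m_j)}=0$,

$$\int\sigma_jv_j^{(m_j)}=\int(\sigma_j-\kappa_j)v_j^{(m_j)}\le(C\vartheta+\Lambda\delta^{1/2})e^2 .$$

For mixed $j$ we use $\gamma_jy_j=0$. If $j\in S$, then $\sigma_j\Delta_j=-\beta_j\Delta_j$ with $\Delta_j=y_j\ge0$. If $j\notin S$, then $\sigma_j\Delta_j=-\beta_j\sigma_j$ with $\sigma_j=\gamma_j\ge0$. In both cases $\sigma_j\Delta_j\le\Lambda e|\sigma|$.

On $(a',b')$ we have $v_j^{(m_j)}=\Delta_j$ for $j\in P$. Summing over $j$ and using (4.1) gives

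$$\|\sigma\|_{(a',b')}^2\le C\|\sigma\|_\Omega^2+(C\vartheta+\Lambda\delta^{1/2})e^2\le C\|\sigma\|_\Omega^2+e^2/8,\tag{4.5}$$

where we choose first $\vartheta$ and then $\delta$ small.

*Removing the ends.* If $P=\varnothing$, no cutoff is needed and $J'=J_1$ works. Otherwise apply Lemma 3.2(ii) on $J_1$ to the sets $Z_j$, $j\in P$. Fix an integer $L\ge8C$, with $C$ from (4.5). The part of $J_1$ outside $J'=(a_L,b_L)$ splits into at most $2Lm$ simpler intervals.

If $J'$ is nonempty, then for some $n<L$ the set $(a_n,a_{n+1})\cup(b_{n+1},b_n)$ carries at most $e^2/L$ of $\int_J|\sigma|^2$. Apply (4.5) with $a=a_n$, $a'=a_{n+1}+\varrho$, $b'=b_{n+1}-\varrho$, $b=b_n$, and let $\varrho\to0$. This gives $\|\sigma\|^2_{J'}\le e^2/4$. ∎

**Step 4: conclusion.** Start from $J=J_0$ and apply Lemma 4.3 until the remaining interval is empty, simpler or resolved. This takes $O(\log(1/\varepsilon))$ rounds. Hence $J_0$ splits into $O(\log^2(1/\varepsilon))$ simpler intervals and at most one resolved interval. The pair $(|P|,\text{rank})$ takes boundedly many values. By lexicographic induction on it, $J_0$ splits into polylogarithmically many resolved intervals.

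In the analytic case take for $J_0$ the interior of $I$. In the $C^\infty$ case first cut $I$ into $O(\varepsilon^{-1/(K-m)})$ intervals of the length required by the lemma.

Let $J$ be resolved, and let $\bar\zeta$ be the integral curve of $X$ that agrees with $\zeta$ at one point of $J$. By (4.1) and Gronwall's inequality, $|\zeta-\bar\zeta|\le C\varepsilon$ on $J$. So $(u^*,\gamma)$ is within $C\varepsilon$ in $L^2(J)$ of

$$\bar w=\big(U(\bar z,F(\bar\zeta)),\,F(\bar\zeta)\big).$$

Both functions are Lipschitz, so their uniform distance is at most $C\varepsilon^{2/3}$ if $|J|\ge\varepsilon^{2/3}$. If $J$ is shorter, a constant approximates $(u^*,\gamma)$ equally well.

In the analytic case, for small $\delta$, $\bar w$ extends holomorphically to a disc of radius $2\delta$ about a point of $J$, with a bound independent of $J$. Its Taylor polynomial of degree $d$ has error at most $C2^{-d}$ on $J$. In the $C^\infty$ case its Taylor polynomial of degree $K-1$ has error at most $C|J|^K\le C\varepsilon$. Replacing $\varepsilon$ by a multiple of $\varepsilon^{3/2}$ proves (i). Since $K$ is arbitrary, it also proves (ii). ∎

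The next proof passes from wavelets to Gaussians. Hangelbroek and Ron [HR10] used such a passage to obtain algebraic rates.

*Proof of Corollary 4.2.* We may take $\varepsilon$ small. Extend the approximant of $u^*$ from Theorem 4.1 by constants to $[-1,2]$ and by zero beyond, and average it over windows of length $\varepsilon$. The result $v$ is bounded, has Lipschitz constant $O(1/\varepsilon)$, and is within $C\varepsilon$ of $u^*$ on $[0,1]$. It is a piecewise polynomial with polylogarithmically many knots and degree less than $2n$, where $\log(1/\varepsilon)\le n\le C\log(1/\varepsilon)$.

Let $E_a$ denote convolution with $(\pi a)^{-1/2}e^{-t^2/a}$. The operator

$$A_a=\mathrm{Id}-(\mathrm{Id}-E_a)^n=\sum_{k=1}^nc_kE_{ka},\qquad\sum_k|c_k|\le2^n,$$

reproduces polynomials of degree less than $2n$. With $a_i=4^{-i}$, we have $\|v-A_{a_{i_*}}v\|_\infty\le\varepsilon$ for some $i_*=O(n)$. Telescoping gives $A_{a_{i_*}}v=\sum_{i=0}^{i_*}E_{a_i/2}w_i$, where

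$$w_0=\sum_kc_kE_{k-1/2}\,v,\qquad w_i=\sum_kc_k\big(E_{(k-1/2)a_i}-E_{(4k-1/2)a_i}\big)v .$$

Since $E_a$ is injective on polynomials, for $i\ge1$ the function $w_i$ is a wavelet transform of $v$ with $2n$ vanishing moments.

Put $\mathcal D=n$ and $\mathcal D\mathsf h_i^2=a_i/2$. The trapezoidal rule replaces $E_{a_i/2}w_i(t)$ by the quasi-interpolant

$$\frac1{\sqrt{\pi\mathcal D}}\sum_{k\in\mathbb Z}w_i(k\mathsf h_i)\,e^{-(t-k\mathsf h_i)^2/(\mathcal D\mathsf h_i^2)} .$$

For a holomorphic integrand that decays in the strip $|\operatorname{Im}|<b$, with $L^1$ norm at most $B$ on horizontal lines, the rule with step $\mathsf h$ has error at most $2B/(e^{2\pi b/\mathsf h}-1)$ [TW14, Theorem 5.1]. Here $b=\mathcal D\mathsf h_i$ gives $B\le C2^ne^{2n}$, so the error is $O(\varepsilon^2)$ per level.

Discard all nodes with $|w_i|\le\varepsilon^2$. This again costs $O(\varepsilon^2)$ per level. Let $t$ be at distance at least $10n2^{-i}$ from every knot, and compare $v$ with its polynomial piece at $t$. Chebyshev's growth bound gives

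$$|w_i(t)|\le C2^n\int_{10n}^\infty\Big(\frac{x}{5n}\Big)^{2n}e^{-x^2/(4n)}\,dx\le\varepsilon^2 .$$

For $i=0$ that piece is zero, so the same bound applies. Only polylogarithmically many nodes therefore remain, and the total error is $O(\varepsilon)$. ∎

### 4.2. Change point localization algorithm

Theorem 4.1 does not say how to find the partition. We first solve this problem for a scalar projection.

An *operation* is an arithmetic operation, square root or comparison of real numbers, or an evaluation of the data or of one of their derivatives of bounded order. We use two standard facts.

- Sturm sequences decide whether a polynomial is nonnegative on an interval, in a number of operations polynomial in its degree.
- Suppose that a convex body in $\mathbb R^n$ has a membership test, contains a known ball of radius $r$, and lies in a ball of radius $R$ together with a given point. The ellipsoid method minimizes the squared distance to that point over the body, up to an error $\tau$ in value and feasibility, in a number of steps polynomial in $n$ and $\log(R/(r\tau))$ [GLS88, §4.3].

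Give $H^m=H^m(0,1)$ the inner product

$$\langle v,w\rangle_m=\sum_{k<m}v^{(k)}(0)w^{(k)}(0)+\int_0^1v^{(m)}w^{(m)},$$

and let $\Pi_m$ be the projection onto $\{v\ge0\}$. Fix $d>m$. For a mesh $\mathcal T$, let $\mathbb S_m(\mathcal T)$ be the set of $v\in H^m$ such that $v^{(m)}$ is a polynomial of degree at most $d$ on each cell.

Let $m\ge1$ and $g\in\mathbb S_m(\mathcal T_0)$, and put $\phi=(-1)^{m+1}g^{(2m)}$ inside the cells. A dyadic interval $J$ with midpoint $t_J$ is *tame* if $5J$ lies in the interior of a cell of $\mathcal T_0$ and $|\phi-\phi(t_J)|\le|\phi(t_J)|/3$ on $5J$. We also call every dyadic subinterval of such a $J$ tame. Thus for tame $J$, either $\phi\equiv0$ on $5J$, or $\phi$ has constant sign there and varies by a factor of at most $2$.

For tame $J$ define the indicator

$$\eta_J(v)=\min\Big\{\|v^{(m)}\|_{5J},\ \min_{\deg\mathsf p<m}\|(v-g)^{(m)}-\mathsf p\|_{5J}\Big\}.$$

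For $v=\Pi_mg$, the first entry vanishes on a boundary arc and the second on a free arc. The second is the $\ell^2$ norm of the multiwavelet detail coefficients [Alp93] of $(v-g)^{(m)}$ on $5J$.

For a power of two $\kappa$, divide every cell of $\mathcal T$ into $\kappa$ equal *subcells*. Let $\mathcal T^\kappa$ be the coarsest mesh in which each subcell, and each of its neighbours of equal length in $[0,1]$, is a union of cells. The constant $C_*$ below is that of (4.9) and depends only on $m$.

> **Algorithm 1: localization.**
>
> **Data:** $g\in\mathbb S_m(\mathcal T_0)$, $R\ge\max(1,\|g\|_m)$, and a tolerance $\tau\in(0,1/2)$.
>
> **Initialize:** bisect $\mathcal T_0$ until every cell is tame or has length at most $(\tau/R)^2$. Call the result $\mathcal T$.
>
> 1. Let $N=\#\mathcal T$, and let $\kappa$ be the least power of two above $(8C_*N)^2$. Find a nonnegative $\hat y\in\mathbb S_m(\mathcal T^\kappa)$ that minimizes $\|\hat y-g\|_m^2$ among such functions, up to $(\tau/8)^2$.
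> 2. Let $\hat\eta$ be the largest value of $\eta_J(\hat y)$ over the tame cells of $\mathcal T$, or $0$ if there are none. If $\hat\eta\le2\tau$, stop.
> 3. Otherwise bisect a cell attaining $\hat\eta$, and return to step 1.
>
> **Output:** $\hat y$.

**Theorem 4.4.** *Algorithm 1 returns $\hat y$ with $\|\hat y-\Pi_mg\|_m\le\tau$. For fixed $m$, the number of operations is polynomial in $N_0=\#\mathcal T_0$, $d$ and $\log(R/\tau)$. The same accuracy is attainable at such a cost for $m=0$.*

For $m\ge1$ write $y=\Pi_mg$. There is a measure $\mu\ge0$, carried by $\{y=0\}$, such that $\langle y-g,v\rangle_m=\int v\,d\mu$ for all $v\in H^m$. Both $\|y\|_m$ and $\|y-g\|_m$ are at most $R$, and taking $v=1$ gives $\mu([0,1])\le R$. For $v$ supported inside a cell of $\mathcal T_0$,

$$\int v\,d\mu=\int(y-g)^{(m)}v^{(m)}=\int y^{(m)}v^{(m)}+\int\phi\,v.\tag{4.6}$$

Suppose that $(a,b)$ lies in such a cell, that $\phi\ge0$ on it, and that $y$ has the zeros required in Lemma 3.2(i). Taking $v=\chi y$ gives $\int y^{(m)}(\chi y)^{(m)}\le0$, and hence $\|y^{(m)}\|^2_{(a',b')}\le C_m\|y^{(m)}\|_\Omega^2$. Equivalently,

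$$\|y^{(m)}\|_{(a',b')}\le\theta\,\|y^{(m)}\|_{(a,b)},\qquad\theta=\theta(m)<1.\tag{4.7}$$

**Lemma 4.5.** *If $J$ is tame, then either $y\equiv0$ on $J$, or $|J|^{m-1/2}\mu(3J)\le C_m\,\eta_J(y)$.*

*Proof.* Rescale so that $|J|=1$. Put $e=\|y^{(m)}\|_{5J}$ and $\Phi=\max(\phi(t_J),0)$. Test (4.6) with a fixed nonnegative bump that equals $1$ on $3J$ and is supported in $5J$. The first equality bounds $\mu(3J)$ by a multiple of the second entry of $\eta_J(y)$. The second gives $\mu(3J)\le C(e+\Phi)$. It therefore suffices to show that $y\equiv0$ on $J$ when $\Phi>C_1e$, for a large $C_1=C_1(m)$.

If an open interval $Q\subset5J$ contains no zero of $y$, then testing (4.6) with a bump in $Q$ gives

$$\Phi|Q|^{m+1/2}\le C\|y^{(m)}\|_Q.\tag{4.8}$$

This settles the case $e=0$. Otherwise put $l_k=(2C\theta^ke/\Phi)^{1/(m+1/2)}$. Let $J_0=5J$, and obtain $J_{k+1}$ by removing a segment of length $ml_k$ from each end of $J_k$. For large $C_1$ we have $\sum_kml_k\le2$, so every $J_k$ contains $J$.

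Suppose that $\|y^{(m)}\|_{J_k}\le\theta^ke$. By (4.8), every open subinterval of $J_k$ of length $l_k$ contains a zero of $y$. Each removed segment then contains $m$ zeros, and (4.7) gives $\|y^{(m)}\|_{J_{k+1}}\le\theta^{k+1}e$. So the bound holds for all $k$. Since $l_k\to0$, the zeros of $y$ are dense in $J$. ∎

*Proof of Theorem 4.4.* **The error in step 1.** Every $v\ge0$ satisfies

$$\|v-g\|_m^2-\|y-g\|_m^2=\|v-y\|_m^2+2\int v\,d\mu .$$

Hence $\|\hat y-y\|_m^2\le\|v-y\|_m^2+2\int v\,d\mu+(\tau/8)^2$ for every nonnegative $v\in\mathbb S_m(\mathcal T^\kappa)$. We construct such a $v$.

On the cells of $\mathcal T$ where $y\equiv0$, put $v_0=0$. Let $Q$ range over the subcells of the other cells, and put $a_Q=|Q|^{m-1/2}\mu(3Q)$. On $Q$, let $v_0-g$ be the polynomial of degree at most $2m-1$ that matches the derivatives of $y-g$ of order less than $m$ at both ends. The remainder $r=y-v_0$ lies in $H_0^m(Q)$, and $\|r^{(m)}\|_Q^2=\int_Qr\,d\mu$. Since $|r|\le|Q|^{m-1/2}\|r^{(m)}\|_Q$ on $Q$, we obtain

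$$\|r^{(m)}\|_Q\le a_Q,\qquad|r|\le|Q|^{m-1/2}a_Q\quad\text{on }Q.$$

Let $B_Q$ equal $1$ on $Q$, vanish outside $3Q$, and be the monotone Hermite transition of degree $2m-1$ in between. Then $\|B_Q\|_m\le C|Q|^{1/2-m}$. The function

$$v=v_0+\sum_Q|Q|^{m-1/2}a_QB_Q$$

belongs to $\mathbb S_m(\mathcal T^\kappa)$ and satisfies $0\le v-y\le2\sum_Q|Q|^{m-1/2}a_QB_Q$. It follows that $\|v-y\|_m\le C\sum a_Q$ and $\int v\,d\mu\le2\sum a_Q^2$.

Within one cell $J$ we have $\sum_{Q\subset J}a_Q\le4\kappa^{-1/2}|J|^{m-1/2}\mu(3J)$. For tame $J$ apply Lemma 4.5. For the other cells, $|J|^{m-1/2}\mu(3J)\le\tau$. Writing $\eta$ for the largest $\eta_J(y)$ over the tame cells, we conclude that

$$\|\hat y-y\|_m\le C_*\kappa^{-1/2}N(\eta+\tau)+\tau/8\le(\eta+\tau)/4.\tag{4.9}$$

**Stopping and marking.** Each $\eta_J$ is $1$-Lipschitz on $H^m$, so (4.9) implies $\|\hat y-y\|_m\le(\hat\eta+\tau)/3$. If the algorithm stops, the error is at most $\tau$. Otherwise the bisected cell satisfies $\eta_J(y)\ge(2\hat\eta-\tau)/3>\tau$.

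**The number of bisections.** We count the tame $J$ with $\eta_J(y)>\tau$. Since $\eta_J(y)\le CR|J|^{1/2}$, they occupy $O(\log(R/\tau))$ dyadic levels. Cut $[0,1]$ at the nodes of $\mathcal T_0$ and at the isolated zeros of $\phi$. This gives $O(N_0d)$ open intervals, of two kinds.

- Suppose that $\phi>0$ on the interval. By Lemma 3.2(ii) and (4.7), it splits into $O(\log(R/\tau))$ intervals without zeros of $y$, and at most one interval on which $y^{(m)}$ has $L^2$ norm at most $\tau$.
- Suppose that $\phi\le0$. Then the interval contains at most $2m$ points of $\operatorname{supp}\mu$. Indeed, the divided difference of $y$ at $2m+1$ such points would vanish. Up to a nonzero factor, it is the integral of a B-spline, positive between the extreme points, against $(-1)^my^{(2m)}=\mu-\phi\ge\mu$. That integral is positive.

So there is a set of $O(N_0d\log(R/\tau))$ points such that $\eta_J(y)\le\tau$ whenever $5J$ avoids them. Each point lies in at most six intervals $5J$ per level. Step 3 is therefore executed $O(N_0d\log^2(R/\tau))$ times.

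**The remaining costs.** An interval $J$ is tame unless $5J$ meets a node of $\mathcal T_0$, or $t_J$ is within $10d|J|$ of a complex zero of the nonzero polynomial $\phi$ of its cell. The initialization thus creates $O(N_0d^2\log(R/\tau))$ cells.

In step 1, use orthonormal coordinates on $\mathbb S_m(\mathcal T^\kappa)$. The body $\{v\ge0,\ \|v\|_m\le R+2\}$ contains the minimizer. It also contains a ball about the constant $1$ whose radius depends only on $m$. The two standard facts above apply, and adding a small constant restores exact feasibility.

For $m=0$ we have $\Pi_0g=\max(g,0)$. Bisect the cells on which $g$ changes sign, for $k$ rounds. By Nikolskii's inequality, the cells that still have this property carry at most $d(d+1)^22^{-k}R^2$ of $\int g^2$. Return $0$ on them and $\max(g,0)$ elsewhere. ∎

### 4.3. Mesh refinement scheme

We return to (2.1), with analytic data and a regular extremal, and impose two more hypotheses.

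- **(Q-i)** The functions $f$ and $h_j$ are affine in $u$, and $c$ is a polynomial of degree at most two in $u$. The pure constraints are inactive at $t=0$, and there is no terminal constraint.

Under (Q-i), both $V$ and

$$\mathbf y(u):=\big(-h_j(x_u,u)\big)_j\in Y:=\prod_jH^{m_j}$$

are smooth on an $L^2$ neighbourhood of $u^*$, where $x_u$ is the state generated by $u$. Define $\lambda^*\in Y$ by $\langle\lambda^*,v\rangle=\sum_j\int v_j\,d\mu_j$. Then $(\lambda_j^*)^{(m_j)}=\Gamma_j$, and extremality says that $u^*$ is a critical point of $V-\langle\lambda^*,\mathbf y\rangle$.

- **(Q-ii)** The Hessian of $V-\langle\lambda^*,\mathbf y\rangle$ at $u^*$ is coercive on $L^2$.

This is the type of coercivity used in [DH01]. It makes $u^*$ a strict local minimizer.

Condition (2.1-b) concerns active constraints only, so we add auxiliary variables away from the contact sets. Choose relatively open neighbourhoods $O_j\supset Z_j$, each a finite union of intervals. Take them so small that (2.1-b) holds with $\overline{O_j}$ in place of $Z_j$, and that $0\notin\overline{O_j}$ for pure $j$. Fix $C^{m_j}$ splines $\omega_j$ on some mesh, with $\omega_j=0$ on $Z_j$ and $\omega_j=1$ outside a compact subset of $O_j$.

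For $\xi=(u,s)\in L^2\times Y$ put

$$\mathsf G(\xi)=\mathbf y(u)+(\omega_js_j)_j,\qquad\mathcal L(\xi,\lambda)=V(u)+\tfrac12\|s\|^2-\langle\lambda,\mathsf G(\xi)\rangle .$$

Let $\xi^*=(u^*,0)$ and $w^*=(\xi^*,\lambda^*)$. We use an Uzawa-type map $\Psi(\xi,\lambda)=(\xi^+,\lambda^+)$. Here $\xi^+$ is the result of $k$ gradient steps of size $\rho_1$ on $\mathcal L(\cdot,\lambda)$ starting from $\xi$, and

$$\lambda^+=b+\Pi(-b),\qquad b=\lambda-\rho_2\mathsf G(\xi^+),\qquad\Pi=(\Pi_{m_j})_j .$$

Write $\mathbb S(\mathcal T)$ for the set of $w=(u,s,\lambda)$ whose components lie in the corresponding spaces $\mathbb S_m(\mathcal T)$.

> **Algorithm 2: localization, refinement and coarsening.**
>
> **Data:** $\varepsilon$, and a piecewise polynomial $w_0$ on some mesh with $\|w_0-w^*\|\le r_0$.
>
> **Initialize:** $d=\lceil\log(1/\varepsilon)\rceil^2$ and $r_i=2^{-i}r_0$.
>
> For $i=0,1,\dots$, as long as $r_i>\varepsilon^2$:
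>
> 1. *Refine.* Compute a mesh $\widetilde{\mathcal T}$ and $\tilde w\in\mathbb S(\widetilde{\mathcal T})$ with $\|\tilde w-\Psi^n(w_i)\|\le r_i/12$, using Theorem 4.4 for each projection.
> 2. *Coarsen.* Among the meshes $\mathcal T$ that $\widetilde{\mathcal T}$ refines, find one with the fewest cells such that $\operatorname{dist}(\tilde w,\mathbb S(\mathcal T))\le r_i/3$. Let $w_{i+1}$ be the orthogonal projection of $\tilde w$ onto $\mathbb S(\mathcal T)$.
>
> **Output:** $\hat u(t)=\varepsilon^{-1}\int_{(1-\varepsilon)t}^{(1-\varepsilon)t+\varepsilon}u$, where $u$ is the control in the last iterate.

**Theorem 4.6.** *Let the data be analytic, and assume (2.1-a)–(2.1-c), (Q-i) and (Q-ii). There are parameters $r_0,\rho_1,\rho_2,k,n$, independent of $\varepsilon$, with the following property. For every fixed $w_0$ as above and all small $\varepsilon$, Algorithm 2 performs polylogarithmically many operations and returns a continuous piecewise polynomial $\hat u$ with*

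$$\|\hat u-u^*\|_\infty\le C\varepsilon .$$

*In particular, the state error and the violation of each path constraint are $O(\varepsilon)$ at every time.*

**Remark.** The starting point and the weights $\omega_j$ require only a primal-dual solution of some fixed accuracy. The theorem covers, for example, the minimization of $\int(x+u^2/2)\,dt$ subject to $x'''=u$ and $x\ge0$, with $x(0)>0$. This is the setting in which Robbins [Rob80] found infinitely many contact points.

*Proof.* **Step 1: $D\mathsf G(\xi^*)$ is onto** (compare [BH09, §2]). Given $b\in Y$, it suffices to find $v\in L^2$ such that $\tilde y=D\mathbf y(u^*)v$ satisfies $\tilde y_j=b_j$ wherever $\omega_j\ne1$. We can then take $s=b-\tilde y$.

Construct $v$ forward in time. On each component of $O_j$ impose $\tilde y_j^{(m_j)}=(b_j+r_j)^{(m_j)}$. For mixed $j$ take $r_j=0$. For pure $j$ take a smooth $r_j$ that vanishes where $\omega_j\neq1$, and whose derivatives of order less than $m_j$ match those of $\tilde y_j-b_j$ at the left end of the component. This choice depends only on the past. With $\tilde x$ the linearized state,

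$$\tilde y_j^{(m_j)}=-\partial_uh_j^{[m_j]}v-\partial_xh_j^{[m_j]}\tilde x .$$

By linear independence, all the conditions are met by a bounded linear feedback in $\tilde x$ plus an $L^2$ term.

**Step 2: linear convergence.** Since $\omega_j=0$ on $Z_j$, the point $\xi^*$ is critical for $\mathcal L(\cdot,\lambda^*)$, and the Hessian there is coercive. For $\lambda$ near $\lambda^*$ there is a unique nearby critical point $\xi(\lambda)$. The map $\lambda\mapsto\mathsf G(\xi(\lambda))$ has derivative $D\mathsf G\,(\nabla_\xi^2\mathcal L)^{-1}D\mathsf G^*$, which is coercive by Step 1. So for small $\rho_2$, the map $\lambda\mapsto\lambda-\rho_2\mathsf G(\xi(\lambda))$ has a Lipschitz constant $q_0<1$ near $\lambda^*$.

By Moreau's decomposition, $b\mapsto b+\Pi(-b)$ is the projection onto the cone dual to $\{v\ge0\}$. It is nonexpansive, and complementarity gives $\Psi(w^*)=w^*$.

For small $\rho_1$ we have $\|\xi^+-\xi(\lambda)\|\le\theta_k\|\xi-\xi(\lambda)\|$, where $\theta_k\to0$ as $k\to\infty$. With $A=\|\xi-\xi^*\|$ and $B=\|\lambda-\lambda^*\|$, it follows that

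$$A^+\le CB+C\theta_k(A+B),\qquad B^+\le q_0B+C\theta_k(A+B).$$

For large $k$, the quantity $B+\frac{1-q_0}{2C}A$ therefore contracts. Hence there are $r_0$ and $n$ such that

$$\|\Psi^n(w)-w^*\|\le\|w-w^*\|/12\qquad\text{whenever }\|w-w^*\|\le r_0 .$$

By induction, $\|\tilde w-w^*\|\le r_i/6$ at stage $i$, and $\|w_{i+1}-w^*\|\le r_{i+1}$. After $O(\log(1/\varepsilon))$ stages the control has $L^2$ error at most $\varepsilon^2$. The averaging window contains $t$ and $u^*$ is Lipschitz, so $\|\hat u-u^*\|_\infty\le C\varepsilon+\varepsilon^{3/2}$.

**Step 3: the meshes stay small.** Apply Theorem 4.1(i) with tolerance $\varepsilon^3$. Starting from $[0,1]$, bisect every cell that has a partition point in its interior, until such cells have length at most $\varepsilon^6$. The resulting mesh $\mathcal T^*$ has polylogarithmically many cells. Since $u^*$ and the $\Gamma_j$ are bounded,

$$\operatorname{dist}(w^*,\mathbb S(\mathcal T^*))\le\varepsilon^2/6\le r_i/6$$

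for small $\varepsilon$.

Let $\mathcal T$ be the finest mesh refined by both $\mathcal T^*$ and $\widetilde{\mathcal T}$. Each of its cells is a cell of $\mathcal T^*$, or a cell of $\widetilde{\mathcal T}$, on which $\tilde w$ is already polynomial. Therefore

$$\operatorname{dist}(\tilde w,\mathbb S(\mathcal T))\le\operatorname{dist}(\tilde w,\mathbb S(\mathcal T^*))\le r_i/3 .$$

So every coarsening returns at most $\#\mathcal T^*$ cells, although the algorithm does not know $\mathcal T^*$. The squared distance is a sum over cells. Dynamic programming on the bisection tree thus finds the required mesh in a number of operations polynomial in $\#\widetilde{\mathcal T}$ and $d$.

**Step 4: the cost of refining.** The map $\Psi^n$ consists of a fixed number of linear combinations, projections, and evaluations of $\nabla_\xi\mathcal L$ and $\mathsf G$. All of these are Lipschitz near $w^*$, so it suffices to perform each with error $\varepsilon^3$. We must show that each has polylogarithmic cost, and hence polylogarithmic output, on an input with polylogarithmically many cells. For the projections this is Theorem 4.4.

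Let $w\in\mathbb S(\mathcal T)$ be near $w^*$, where $\mathcal T$ refines the mesh of the $\omega_j$. The terms involving $s$ and $\omega$ require only products and integrals of piecewise polynomials. For the others, put $\gamma_j=\lambda_j^{(m_j)}$ and define $\mathcal H$ as in (3.2), with the sum over all $j$. Then

$$\mathbf y_j^{(m_j)}=-h_j^{[m_j]}(x,u),\qquad\nabla_u\mathcal L=\partial_u\mathcal H,$$

where $\dot x=f(x,u)$, $x(0)=\bar x$, $\dot q=-\partial_x\mathcal H$ and $q(1)=\nabla c_F(x(1))$.

On a cell $J$ the polynomials $u$ and $\gamma$ have bounded $L^2$ norms. By the inequalities of Nikolskii and Bernstein, they are $O(d|J|^{-1/2})$ within complex distance $|J|/d^2$ of $J$. By (Q-i), $x$ changes by $O(1/d)$ over that distance. The equation for $q$ is linear, with coefficients $O(d|J|^{-1/2})$ and forcing $O(d^2/|J|)$. For large $d$, both $x$ and $q$ therefore extend holomorphically and boundedly to this neighbourhood. All the functions to be computed are $O(d|J|^{-1/2})$ there.

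Divide $J$ into sufficiently many equal dyadic parts; $O(d^2)$ of them suffice. On each part, Picard iteration with interpolation at $d+1$ Chebyshev points is a contraction. In $O(d)$ iterations it yields $x$, and then $q$, with local error $O(2^{-d})$. By Gronwall's inequality the local errors add, up to a constant factor, because the coefficients are bounded in $L^1$.

Interpolating the outputs gives an error of at most $2^{-d}$ times a polynomial in $\#\mathcal T$ and $d$. This is below $\varepsilon^3$ for small $\varepsilon$, and the number of operations is polynomial in $\#\mathcal T$ and $d$. Each stage thus has polylogarithmic cost. By Step 3, the bound does not grow from one stage to the next. ∎

## 5. Discussion and concluding remarks

For regular analytic problems, adaptive refinement lowers the number of parameters needed for a uniform error $\varepsilon$ from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. This holds for any number of path constraints of any order, and with accumulating junctions. Under (Q-i) and (Q-ii) the same is true of the total work.

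The results have limits. The exponent of the logarithm depends on the problem, through the index $K$ in (4.3) and the parameters $k$ and $n$, and our bound for it is large. Theorem 4.6 is local, and it counts operations on real numbers rather than bits. Algorithm 2 differs from the QuITO v.2 scheme, and we report no numerical experiments with it. Bang-bang and singular extremals violate (2.1-c) and are not covered. It remains open whether the exponent in Theorem 4.1 can be bounded in terms of the number of constraints alone.
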